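# Recovery limits message passing for cascade size distributions on finite trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the distribution of the final cascade size on a tree still be computed efficiently when failed nodes may recover? Without recovery, Subtree Distribution Propagation achieves this with messages of linear size. We study the same threshold dynamics, with synchronous updates and node-specific response functions, after an initial shock that need not last. Nodes can then recover and fail again. On trees with $N$ nodes, the optimal dimension of exact linear messages becomes $N^{\Theta(\log\log N)}$ at maximal degree three. At every fixed maximal degree $\Delta\ge4$ it becomes $2^{\Theta(N^{\alpha})}$, where

$$\alpha=\frac{\ln\big((\Delta-1)/2\big)}{\ln\big((\Delta-1)^2/2\big)} .$$

From degree four on, the problem is also #P-hard. We solve it in time $2^{O(N^\alpha)}$ and show that time $2^{o(N^\alpha)}$ would refute the Exponential Time Hypothesis.

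---

Cascade sizes on finite networks can have broad distributions with several modes, so that averages say little about risk. Burkholz [1] showed that on a tree the whole distribution follows exactly from one pass of Subtree Distribution Propagation (SDP). The algorithm takes polynomial time, and each message consists of $O(N)$ numbers. Burkholz and Quackenbush [2] gave an $O(N^2)$ version for weighted independent cascades. Both algorithms assume that a failed node never becomes functional again. Ref. [1] suggests that recovery could be included through a third node state, at some additional computational cost. We determine the cost of recovery for threshold dynamics in which a recovered node can fail again.

Dynamics in which each node passes through a few states in a fixed order admit efficient methods on trees [3,4]. For recurrent dynamics, the dynamic cavity method [5,6] is exact on trees, but its messages are indexed by entire trajectories. A cascade can last for order $N$ steps, so this costs $2^{O(N)}$. Matrix product approximations compress such messages in practice [7].

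Reversible threshold dynamics have enough structure to make an efficient exact method plausible. They end in a cycle of length at most two [8]. For majority rules, the number of state changes of a node is bounded in terms of the growth of the network [9,10], and the worst-case stabilization time on a tree is known exactly [11]. Hardness has been established for counting limit configurations on general networks [12], and for arbitrary Boolean update rules at bounded treewidth [13]. Neither result concerns the cascade size of threshold dynamics on an unweighted tree.

We prove the following bounds for this setting. Running times omit factors polynomial in the input length. The lower bounds on message dimension are unconditional. The stated limits on running time assume the Exponential Time Hypothesis (ETH), according to which 3-SAT with $n$ variables needs time $2^{\Omega(n)}$ [14].

| Maximal degree | Optimal dimension of exact linear messages | Time achieved | Limit for all algorithms |
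|---|---|---|---|
| $2$ | $N^{O(1)}$ | $N^{O(1)}$ | |
| $3$ | $N^{\Theta(\log\log N)}$ | $N^{O(\log\log N)}$ | open |
| fixed $\Delta\ge4$ | $2^{\Theta(N^\alpha)}$ | $2^{O(N^\alpha)}$ | #P-hard, and not $2^{o(N^\alpha)}$ |
| unrestricted | $2^{N^{1/2\pm o(1)}}$ | $2^{O(\sqrt N\log N)}$ | not $2^{O(N^{1/2-\varepsilon})}$ for any $\varepsilon>0$ |

The exponent $\alpha$ is about $0.27$ for $\Delta=4$, equals $1/3$ for $\Delta=5$, and tends to $1/2$ as $\Delta$ grows.

## Cascade model framework

Let $G$ be an undirected tree with $N$ nodes. Node $i$ has degree $d_i$ and state $s_i(t)\in\{0,1\}$, where $1$ means active or failed. It draws a threshold $\theta_i\in\{0,\dots,d_i+1\}$ once, according to its response function $R_i(a)=\mathbb P(\theta_i=a)$. An initial shock sets $s_i(0)=1$ with probability $q_i$. All draws are independent, and all probabilities are rational inputs. With $a_i(t)$ the number of active neighbors of $i$, the nodes update simultaneously by

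$$s_i(t+1)=\mathbf 1[a_i(t)\ge\theta_i]. \tag{1}$$

If all $q_i=0$, states can only increase. The nodes with threshold zero then act as permanent seeds, and we obtain the model of [1] with cumulative responses $R_i^c(a)=\sum_{l\le a}R_i(l)$. Thus the only new ingredient is the transient shock. A shocked node recovers if too few of its neighbors are active.

The final cascade size is

$$\rho=\frac1N\lim_{t\to\infty}\sum_i s_i(2t).$$

All our lower bound examples reach a fixed point, so they do not depend on the choice of even times.

Cutting a link splits a tree into two *branches*. Each branch is rooted at its end of the link, and the other end is regarded as the parent of its root. A branch includes the parameters of its nodes, and degrees count the cut link.

## Sparse trajectory propagation (STP)

The upper bounds come from showing that few trajectories are possible. A node can change its state in opposition to its parent only if its children drive it. Each repetition uses up two such changes among the children. A change at a late time must moreover have travelled along a long path. Many late changes therefore require a large branch. STP runs the dynamic cavity recursion on the remaining trajectories and records the number of active nodes, as SDP does.

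## Clock trees

The lower bounds come from showing that this accounting is sharp. We construct *clocks*: deterministic branches whose root follows a prescribed sequence of states regardless of its parent. From degree four on, $m$ switches within time $T$ need only $O(Tm^\gamma)$ nodes, where $\gamma=1/\alpha-1$. At degree three, clocks are much more expensive. When the number of switches is moderate, $N$ nodes allow the $j$-th last switch to be placed among $N^{\Theta(1/j)}$ times. The harmonic sum over $j$ produces the exponent $\log\log N$.

Comparing two clocks across one link forces large messages. Clocks can also open and close routes through a tree, so that one random node is read several times. This lets a tree test constraints that form an arbitrary graph of degree three.

## Discussion

No fixed number of extra node states extends SDP to the dynamics (1), even at degree three, since the resulting messages would be linear and of polynomial dimension. From degree four on, the obstruction applies to every exact algorithm under ETH, including those that compress messages nonlinearly. Even the average cascade size is #P-hard, although belief propagation computes it on trees without recovery.

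These are worst-case results that use node-specific response functions and a prescribed shock. They concern exact probabilities and relative errors. Monte Carlo simulation still estimates every probability to additive error $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$. The lower bounds do not apply to recovery with permanent immunity.

Two questions remain open. Does hardness persist when all nodes share one threshold distribution and one shock probability? At degree three, can an algorithm that avoids linear messages run in polynomial time?

## Methods

Write $b=\Delta-1$. For $\Delta\ge4$, put

$$\gamma=\frac{\ln b}{\ln(b/2)}>1,\qquad \alpha=\frac1{1+\gamma}.$$

Implicit constants may depend on a fixed $\Delta$.

### Sparse trajectory propagation

**Theorem 1.** *Up to factors polynomial in the input length, the distribution of $\rho$ on a tree of maximal degree at most $\Delta$ can be computed exactly in time*

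- *$N^{O(1)}$ for $\Delta=2$,*
- *$N^{O(\log\log N)}$ for $\Delta=3$,*
- *$2^{O(N^\alpha)}$ for fixed $\Delta\ge4$,*
- *$2^{O(\sqrt N\log N)}$ without a degree bound.*

### Linear messages

Fix $N$ and $\Delta$. An *exact linear message scheme of dimension $D$* assigns a vector $\mu(X)\in\mathbb C^D$ to every branch $X$, and a linear functional $\lambda_{Y,k}$ to every branch $Y$ and integer $k$. Whenever joining $X$ and $Y$ gives a tree with at most $N$ nodes and maximal degree at most $\Delta$, we require

$$\mathbb P(\text{exactly $k$ nodes are finally active})=\lambda_{Y,k}(\mu(X)).$$

There is no restriction on how $\mu$ and $\lambda$ are computed. For trees with all $q_i=0$, SDP is such a scheme with $D=O(N)$, because each of its steps is linear in each incoming message.

**Theorem 2.** *The smallest dimension of an exact linear message scheme for (1) is $N^{O(1)}$ for $\Delta=2$, $N^{\Theta(\log\log N)}$ for $\Delta=3$, and $2^{\Theta(N^\alpha)}$ for fixed $\Delta\ge4$. Without a degree bound it is $2^{N^{1/2\pm o(1)}}$.*

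### Algorithmic complexity

**Theorem 3.** *Fix $\Delta\ge4$ and consider trees of maximal degree at most $\Delta$ with all $q_i\in\{0,1\}$.*

*(a) Computing $\mathbb P(\rho>1/2)$ is #P-hard, and so is computing $\mathbb E\rho$.*

*(b) Deciding whether $\mathbb P(\rho=k/N)>0$ for a given $k$ is NP-hard. Under ETH, it is impossible in time $2^{o(N^\alpha)}$.*

*(c) Both conclusions of (b) also hold for approximating $\mathbb P(\rho>1/2)$ within a factor of two.*

*Parts (a) and (b) hold even if all response functions take values in $\{0,\frac12,1\}$.*

The proof uses three known facts about graphs with $n$ vertices and maximal degree three. Counting their vertex covers, equivalently their independent sets, is #P-hard [15]. Finding the minimum size of a vertex cover is NP-hard [16]. Under ETH, it is impossible in time $2^{o(n)}$ [14,17].

All three theorems are proved in the Supplementary Information.

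## Supplementary Information

We repeatedly use a symmetry of (1): complementing all states and replacing each $\theta_i$ by $d_i+1-\theta_i$ gives another run of the dynamics.

### S1. Counting trajectories

Fix any thresholds and initial states on a tree with at least two and at most $N$ nodes. Node $i$ *flips* at time $t\ge2$ if $s_i(t)\ne s_i(t-2)$. The flip is *against* a neighbor $p$ if $s_i(t)\ne s_p(t-1)$. Within a branch, a flip against the parent is called *upward*.

Since a tree is bipartite, the pairs $(i,t)$ fall into two parity classes that (1) does not mix. We count flips in one fixed class.

Part (a) of the next lemma is the backward tracing argument used for majority dynamics in [11]. Part (b) supplies the factor two behind our exponents.

**Lemma 1.** *(a) If $i$ flips at time $t\ge3$, some neighbor flips against $i$ at time $t-1$. If the flip of $i$ is upward, this neighbor is a child. No flip occurs after time $N+1$.*

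*(b) Strictly between two consecutive upward flips of $i$, its children make at least two upward flips in total.*

*Proof.* (a) By symmetry, let $s_i(t-2)=0$ and $s_i(t)=1$. Then $a_i(t-3)<\theta_i\le a_i(t-1)$, so some neighbor flips to $1$ at time $t-1$. That flip is against $i$. If the flip of $i$ is upward, its parent is inactive at time $t-1$, so the neighbor is a child. Iterating gives a path of $t-2$ nodes that leads away from $i$. Hence $t\le N+1$.

(b) Let the upward flips occur at $t<t'$. By symmetry, let $s_i(t)=1$. Write $a'$ for the number of active children. The parent is inactive at time $t-1$, so $a'(t-1)\ge\theta_i$. Let $t''\le t'$ be the time of the next flip of $i$. Every flip of a child to $0$ between $t$ and $t''$ is upward.

If $t''=t'$, the parent is active at time $t'-1$. Hence $a'(t'-1)\le\theta_i-2$, which gives two such flips. If $t''<t'$, then $a'(t''-1)\le\theta_i-1$ gives one, and (a) gives another at time $t'-1$. ∎

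Fix a branch, and let $f_i(T)$ count the upward flips of $i$ at times at least $T$. By Lemma 1(b), the children $c$ of $i$ satisfy $\sum_c f_c(T-1)\ge 2f_i(T)-2$ for every integer $T$. Applying (a) to the first counted flip improves this to

$$\sum_c f_c(T-1)\ge 2f_i(T)-1\qquad\text{if } T\ge3 \text{ and } f_i(T)\ge1. \tag{2}$$

Let $N_r\le b^r$ be the number of nodes at depth $r$ in the branch, and let $F_r(T)$ be the sum of $f_i(T)$ over them. Then

$$F_{r+1}(T-1)\ge2F_r(T)-2N_r\qquad\text{for all }T, \tag{3}$$

$$F_{r+1}(T-1)\ge F_r(T)\qquad\text{for }T\ge3. \tag{4}$$

The totals $F_r:=F_r(2)=F_r(1)$ satisfy $F_r\le N_r+F_{r+1}/2$ by (3). Summing and iterating this inequality give, respectively,

$$\sum_rF_r\le2N,\qquad F_0\le\sum_r 2^{-r}N_r. \tag{5}$$

The second bound is a version for trees of the flip bounds in [9,10], which discount distance by the factor $(\Delta+1)/(\Delta-1)$ in place of $2$. We also need to control when the flips occur.

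**Lemma 2.** *Suppose that the root of a branch makes at least $f\ge1$ upward flips at times at least $T$. Put $K=\lfloor\log_2N\rfloor+3$.*

*(a) If $\Delta=2$, then $f\le2$.*

*(b) If $\Delta=3$, then $f\le K$ and $T\le3K(512N^4)^{1/f}$.*

*(c) If $\Delta\ge4$, then $T=O\big(\log(f+1)+N/f^\gamma\big)$.*

*Proof.* The bounds on $f$ follow from (5) and $N_r\le\min(b^r,N)$.

For the time bound in (b), we prove the following by induction on $T\ge3K$. For every $f\ge0$, a branch whose root makes at least $f$ upward flips at times at least $T$ has at least $2^{-3K}\binom Tf$ nodes.

This is trivial if $T=3K$ or $f=0$. Otherwise, by (2), the at most two children make at least $2f-1$ upward flips at times at least $T-1$. There are two cases.

- One child makes at least $f+1$ of them. Then $f+1\le K\le T/3$. The induction hypothesis for this child suffices, because
$$\binom{T-1}{f+1}\Big/\binom Tf=\frac{(T-f)(T-f-1)}{T(f+1)}\ge1 .$$
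- One child makes $f$ of them and the other makes at least $f-1$. The induction hypothesis and Pascal's identity give the claim. If $f=1$ and there is no second child, the root itself accounts for the term $2^{-3K}\binom{T-1}0$.

Thus either $T<3K$, or $(T/f)^f\le\binom Tf\le2^{3K}N\le512N^4$. Both imply (b).

For (c), iterating (3) and using $b\ge3$ yields

$$F_r(T-r)\ge2^r\Big(f-\sum_{k<r}(b/2)^k\Big)\ge2^r\big(f-2(b/2)^r\big).$$

If $f\ge4$, let $r_0$ be the largest integer with $(b/2)^{r_0}\le f/4$. Since $2=(b/2)^{\gamma-1}$, we get

$$F_{r_0}(T-r_0)\ge2^{r_0}f/2=\Omega(f^\gamma).$$

If $f<4$, the bound $\Omega(f^\gamma)$ holds with $r_0=0$. By (4), it persists for $F_r(T-r)$ at all depths $r_0\le r\le T-2$. Now (5) gives $T-1-r_0\le O(N/f^\gamma)$. Finally, $r_0=O(\log(f+1))$. ∎

**Lemma 3.** *There is a set $\mathcal T$, depending only on $N$ and $\Delta$, that contains every possible trajectory $(s_i(0),\dots,s_i(2N))$. Its size is $N^{O(1)}$ for $\Delta=2$, $N^{O(\log\log N)}$ for $\Delta=3$, and $2^{O(N^\alpha)}$ for $\Delta\ge4$. It can be listed within the same time bounds.*

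*Proof.* Let $t_1>\dots>t_J$ be the flip times of $i$ in one parity class, and let $p$ be a neighbor of $i$. In this class, $i$ and $p$ are updated alternately. Each flip of either node changes whether their latest states agree. A flip against the other node creates disagreement, and any other flip removes it. The two kinds of flips therefore alternate.

It follows that, for $j\ge2$, one of the two nodes flips against the other at least $\lceil(j-1)/4\rceil\ge j/8$ times from time $t_j$ on. We apply Lemma 2 to its branch. For $j=1$ we use $t_1\le N+1$.

For $\Delta=2$, we get $J\le9$, which leaves $O(N^9)$ sequences.

For $\Delta=3$, we get $J\le4K+1$ and $t_j\le3K(512N^4)^{8/j}$. The number of such sequences is at most

$$\prod_{j\le4K+1}\Big(1+3K(512N^4)^{8/j}\Big)=N^{O(\log\log N)} .$$

For $\Delta\ge4$, we get $t_j\le C(\log(j+1)+N/j^\gamma)$ for a constant $C$. Consider any strictly decreasing sequence of positive integers with this property, and put $M=N^\alpha$. From $t_{\lceil J/2\rceil}\ge J/2$ we obtain $J=O(M)$. Since $N=M^{1+\gamma}$, we also have $t_j\le C'M\max(1,M/j)^\gamma$ for a constant $C'\ge1$.

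Give time $t$ the weight $w(t)=\min(1,(M/t)^2)$. As $\sum_{j\le M}\ln(M/j)\le M$, each of our sequences satisfies

$$\prod_jw(t_j)\ge (C')^{-2J}e^{-2\gamma M}=e^{-O(M)}.$$

Summed over all finite sets of positive times, these products total $\prod_{t\ge1}(1+w(t))\le e^{2M}$. Hence there are only $e^{O(M)}$ sequences.

In each case the admissible sequences are closed under taking prefixes, so depth-first search lists them with polynomial overhead. A trajectory is determined by $s_i(0)$, $s_i(1)$ and its flip times in the two classes. ∎

### S2. Proof of Theorem 1 and of the upper bounds in Theorem 2

For a trajectory $x$ and an integer sequence $a$, define

$$W_i(x,a)=\mathbb P\Big(s_i(0)=x(0)\text{ and }x(t+1)=\mathbf 1[a(t)\ge\theta_i]\text{ for all }t<2N\Big).$$

By independence, the process produces a given family of trajectories $(x_i)$ with probability $\prod_iW_i\big(x_i,\sum_{j\sim i}x_j\big)$. This product vanishes unless all $x_i\in\mathcal T$.

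A node $i$ with children $c_1,\dots,c_k$ sends, for all $x,y\in\mathcal T$, the polynomial

$$\mu_i(x,y;z)=z^{x(2N)}\sum_{x_1,\dots,x_k\in\mathcal T}W_i\Big(x,\;y+\sum_lx_l\Big)\prod_l\mu_{c_l}(x_l,x;z). \tag{6}$$

This is the dynamic cavity recursion [5,6], restricted to $\mathcal T$ and equipped with a counting variable. At the root, set $y=0$ and sum over $x$. By distributivity and Lemma 1(a), the result is the generating function of the final number of active nodes. The time is $|\mathcal T|^{\Delta+1}$ times a polynomial in the input length.

For unrestricted degrees, consider any node $i$ and view the tree as rooted at $i$. Apply (4) and (5) to the branches below $i$. At any one depth and in either parity class, at most $2N/(T-1)$ upward flips occur at times at least $T\ge2$. Taking $T=\lceil\sqrt N\rceil$ shows that upward flips at depths one and two occur at only $O(\sqrt N)$ distinct times.

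By Lemma 1(a), a flip of $i$ at time $t\ge3$ requires an upward flip at depth one at time $t-1$. A flip of a neighbor of $i$ at time $t\ge3$ requires a flip of $i$, or an upward flip at depth two, at time $t-1$. Thus $i$ and its neighbors flip at only $O(\sqrt N)$ distinct times.

Every trajectory, and every partial sum $a$ of trajectories of neighbors of one node, therefore has $a(t)\ne a(t-2)$ only $O(\sqrt N)$ times. There are $2^{O(\sqrt N\log N)}$ such sequences with entries in $\{0,\dots,N\}$. Let $\mathcal T$ consist of the binary ones. Evaluate (6) by adding one child at a time and keeping only partial sums of this kind. Only families of probability zero are discarded. This proves Theorem 1.

Finally, for two joined branches $X$ and $Y$, the generating function is $\sum_{x,y}\mu_X(x,y;z)\,\mu_Y(y,x;z)$. The coefficients of $\mu_X$ thus form an exact linear message of dimension $(N+1)|\mathcal T|^2$. ∎

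### S3. Construction of clocks

Let $\Delta\ge3$. A *signal* is an eventually constant sequence $\sigma:\{0,1,\dots\}\to\{0,1\}$. It *switches* at $t\ge1$ if $\sigma(t)\ne\sigma(t-1)$.

A *clock* for $\sigma$ is a branch with deterministic thresholds and initial states and with degrees at most $\Delta$. For every trajectory of the outside parent, its root must follow $\sigma$ and all its nodes must be eventually constant. Only the root sees the outside, so no trajectory inside a clock depends on the outside.

Let $\kappa(\sigma)$ be the smallest number such that every shift $\sigma(\cdot+r)$ with $r\ge0$ has a clock with at most that many nodes. A constant signal has $\kappa=1$, using a leaf with threshold $0$ or $2$. By symmetry, $\kappa(1-\sigma)=\kappa(\sigma)$.

**Lemma 4.** *Let $\sigma,\sigma_1,\dots,\sigma_k$ be signals with $k\le b$.*

*(a) If $\sum_l\sigma_l=2\sigma$, then $\kappa(\sigma)\le1+\sum_l\kappa(\sigma_l)$.*

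*(b) If $\sigma(t)=\mathbf 1[\sigma(t-2)+\sum_l\sigma_l(t)\ge\theta]$ for some threshold $\theta$ and all $t\ge2$, then $\kappa(\sigma)\le3+2\sum_l\kappa(\sigma_l)$.*

*(c) Let $\tau$ be the first switch of $\sigma$, and let $\sigma'$ be obtained by complementing $\sigma$ before time $\tau$. Then $\kappa(\sigma)\le5\tau\,\kappa(\sigma')$.*

*Proof.* We build a clock for $\sigma(\cdot+r)$. Every new node starts in the first state of its intended trajectory, so it suffices to check (1). The root always has threshold $2$, and its children will sum to $2\sigma(t+r+1)$ at time $t$. It therefore follows $\sigma(\cdot+r)$ whatever its parent does.

(a) Attach clocks for the signals $\sigma_l(\cdot+r+1)$ to the root.

(b) Give the root two children with threshold $\theta$ and intended trajectory $\sigma(\cdot+r+1)$. Attach to each child its own clocks for the signals $\sigma_l(\cdot+r+2)$. The update rule of these children is exactly the hypothesis.

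(c) For $r\ge\tau$, the shifts of $\sigma$ and $\sigma'$ coincide. For $r<\tau$, attach to the root two copies of a descending path $u_{r+1},\dots,u_\tau$, where $u_j$ is to follow $\sigma(\cdot+j)$. The node $u_\tau$ is the root of a clock for $\sigma'(\cdot+\tau)$. Every other $u_j$ has threshold $2$ and carries a clock for $\sigma'(\cdot+j+1)$.

We need $\sigma(t)$ to be the majority of $\sigma(t-2)$, $\sigma(t)$ and $\sigma'(t)$ for all $t\ge2$. This holds because the first two agree before $\tau$, and the last two agree from $\tau$ on. The size is at most $1+2\tau(1+\kappa(\sigma'))\le5\tau\kappa(\sigma')$. ∎

The feedback in (b) is that of the Muller C-element [18]. Here the parent returns a node's own earlier state to it.

**Lemma 5.** *Let $\Delta\ge4$ and $m,T\ge1$. A signal with at most $m$ switches, all at times at most $T$, has a clock with $O(Tm^\gamma)$ nodes. The clock can be constructed in time polynomial in $m$ and $T$.*

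*Proof.* We first show that $\kappa\le9^kT$ for signals with at most $k$ switches. For $k=1$, use Lemma 4(c). Now let $\sigma$ have $k\ge2$ switches, and assume by symmetry that $\sigma(0)=0$. Let $I_0,\dots,I_k$ be its maximal intervals of constancy, and let $\sigma^{(j)}$ be $\sigma$ with its values on $I_j$ set to $1$.

For $t\ge2$, consider the sum $\sigma(t-2)+2\sigma^{(0)}(t)+\sigma^{(2)}(t)$. It is at least $3$ where $\sigma(t)=1$. It equals $2$ on $I_0$, and it is at most $2$ at all other times with $\sigma(t)=0$. So Lemma 4(b) applies with $\theta=3$ and the signals $\sigma^{(0)},\sigma^{(0)},\sigma^{(2)}$, each of which has fewer switches. It gives $\kappa(\sigma)\le3+6\cdot9^{k-1}T\le9^kT$.

Now call a maximal interval with $\sigma=1$ a pulse. A nonconstant $\sigma$ has $P\le m$ pulses. Assign pulse $j$ to the two signals with indices $2j$ and $2j+1$ modulo $b$. This writes $2\sigma$ as a sum of $b$ signals with at most $\lceil2P/b\rceil$ pulses each and no new switch times.

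Apply Lemma 4(a) recursively for $r=\lceil\log_{b/2}P\rceil$ levels. We are left with $b^r\le bP^\gamma$ signals. Each has at most $P(2/b)^r+3\le4$ pulses, and hence a clock of size at most $9^8T$. ∎

**Lemma 6.** *Let $\Delta=3$. If $\sigma$ switches exactly at the even times $\tau_1<\dots<\tau_m$, then*

$$\kappa(\sigma)\le7^{m^2}(10m)^m\max_j\tau_j^{\,m-j+1}.$$

*Proof.* Put $\tau_0=0$, and call an index $j$ *delayed* if $\tau_j>\tau_{j-1}+2$. Let

$$\Phi=\sum_{j\text{ delayed}}(m+1-j)\le m^2.$$

For delayed $j$, obtain $\sigma_j$ by moving switch $j$ to time $\tau_{j-1}+2$. Then $j$ is no longer delayed, and only $j+1$ can become delayed. Thus $\Phi$ decreases, and no switch time increases.

The signal $\sigma_j$ differs from $\sigma$ only on $[\tau_{j-1}+2,\tau_j)$, where $\sigma(t-2)=\sigma(t)$. For distinct delayed indices $i$ and $j$, these intervals are disjoint. Hence $\sigma(t)$ is the majority of $\sigma(t-2)$, $\sigma_i(t)$ and $\sigma_j(t)$. Lemma 4(b) gives

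$$\kappa(\sigma)\le7\max\big(\kappa(\sigma_i),\kappa(\sigma_j)\big).$$

After at most $m^2$ levels of this recursion, each signal has at most one delayed index $j$. Its switches before the $j$-th occur by time $2m$, and the others occur by time $\tau_j+2m\le2m\tau_j$. Applying Lemma 4(c) $m$ times bounds its $\kappa$ by $(10m)^m\tau_j^{m-j+1}$. Without a delayed index, the bound is $(10m)^m$. ∎

### S4. Proof of the lower bounds in Theorem 2

A *fuse* at a node $v$ is a path $z_1,\dots,z_L$ with $L\ge2$, attached to $v$ at $z_1$. Its nodes start active and have thresholds equal to their degrees. If $v$ is always active, so is the fuse. If $v$ is inactive at two consecutive times $t$ and $t+1$, then $z_1$ and $z_2$ are both inactive at time $t+2$. They keep each other inactive, and the whole fuse eventually becomes inactive.

Let $N$ be large. Let $\mathcal S$ be a family of signals with even switch times and $\kappa\le N/5$. For $\sigma\in\mathcal S$, let $X_\sigma$ be a clock for $\sigma$ with at most $N/5$ nodes. For $\eta\in\mathcal S$, let $Y_\eta$ be the following branch. Its root $v$ starts active and has threshold $2$. It carries a clock for $1-\eta$ with at most $N/5$ nodes, and a fuse of length $L=\lceil N/2\rceil$.

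Joining $X_\sigma$ and $Y_\eta$ gives a tree with at most $N$ nodes, in which $v$ has degree three. Fewer than $L$ nodes lie outside the fuse.

If $\sigma\ge\eta$ pointwise, at least one clock root is active at every time, so $v$ and the fuse stay active. Otherwise, since switch times are even, both clock roots are inactive at two consecutive times. The same then holds for $v$, and the fuse becomes inactive. Every exact linear scheme therefore satisfies

$$\sum_{k=L}^{N}\lambda_{Y_\eta,k}\big(\mu(X_\sigma)\big)=\mathbf 1[\sigma\ge\eta].$$

As a matrix indexed by $\sigma$ and $\eta$, the left side has rank at most $D$. The right side is triangular with unit diagonal in any linear extension of the pointwise order. Hence $D\ge|\mathcal S|$.

For $\Delta\ge4$, take all $2^m$ signals that start at $0$ and switch on a subset of $\{2,4,\dots,2m\}$. By Lemma 5, they have $\kappa=O(m^{1+\gamma})$. We can thus choose $m=\Omega(N^\alpha)$. Since $\alpha\to1/2$ as $\Delta\to\infty$, this also gives the lower bound for unrestricted degrees.

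For $\Delta=3$, take the signals that start at $0$ and have $m\ge2$ switches, with the $j$-th last switch at time $2u_j$ for an integer

$$u_j\in\big(2^{m^2/j-1},\,2^{m^2/j}\big].$$

These ranges are disjoint and correctly ordered, because $m^2/j-m^2/(j+1)\ge1$ for $j<m$. Range $j$ contains at least $2^{m^2/j-2}$ integers, so

$$|\mathcal S|\ge2^{m^2\ln m-2m}.$$

Since $(2u_j)^j\le2^{m^2+m}$, Lemma 6 gives $\kappa=2^{O(m^2)}$. We can thus choose $m=\Omega(\sqrt{\log N})$, which yields $D\ge N^{\Omega(\log\log N)}$. ∎

### S5. Proof of Theorem 3

Undirected networks of AND and OR nodes can simulate circuits under suitable update schedules [19]. Here, clocks provide the schedule, and reading inputs repeatedly makes a tree sufficient.

Let $H$ be a graph of maximal degree three with $n\ge2$ vertices and edges $e_1,\dots,e_m$. Put $h=\lceil\log_2n\rceil$.

**The tree.** Take a complete binary tree with $2^h$ leaves and subdivide each link once. Identify $n$ of the leaves with the vertices of $H$. Each of these starts inactive and has threshold $0$ or $2$, with probability $1/2$ each. From time $1$ on, their states indicate a uniformly random set $S$ of vertices of $H$. The remaining leaves are permanently inactive.

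Call the inner nodes *gates*. Each gate receives a clock as an additional child. The root also receives a fuse.

- A gate at odd depth has degree $3$, threshold $3$ and *rest state* $0$.
- A gate at even depth has degree $4$ and rest state $1$. Its threshold is $1$, except that the root has threshold $2$.

All gates start in their rest states. A gate *serves* $e_j$ if an endpoint of $e_j$ lies below it. Put $t_j=2h+4j$. For each edge $e_j$ that it serves, a gate at depth $r$ is *open* at times $t_j-r$ and $t_j-r+1$. At time $t$, its clock shows the complement of the gate's rest state if the gate is open at time $t+1$. Otherwise the clock shows the rest state. The fuse length $L$ is one more than the number of all other nodes.

**Size.** A gate above $\ell$ of the $2^h$ leaves serves at most $3\ell$ edges. Its clock switches at most $6\ell$ times, all by time $O(n)$. By Lemma 5, this clock needs $O(n\ell^\gamma)$ nodes. For each $\ell=1,2,4,\dots,2^h$ there are $O(n/\ell)$ such gates. Since $\gamma>1$,

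$$N=O\Big(n^2\sum_\ell\ell^{\gamma-1}\Big)=O(n^{1+\gamma}),\qquad\text{so}\qquad N^\alpha=O(n). \tag{7}$$

The construction takes polynomial time.

**Dynamics.** First imagine that $z_1$ is held active. The root then acts as a gate of threshold $1$ on its other neighbors. Whenever a gate is not open, its clock forces it into its rest state. When it is open, it computes the AND (at odd depth) or the OR (at even depth) of its neighbors in the subdivided tree.

We claim that a gate open for $e_j$ is active exactly if an endpoint of $e_j$ below it belongs to $S$. Let the gate have depth $r$, and let the time be $t=t_j-r+\delta$ with $\delta\in\{0,1\}$.

Its parent, if it has one, is not open at time $t-1$. Otherwise we would have $4(j-k)=2+\delta'-\delta$ for some integer $k$ and some $\delta'\in\{0,1\}$, which is impossible. The parent is thus at rest. It contributes $1$ to an AND or $0$ to an OR, and has no effect.

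A child gate is open at time $t-1$ exactly if it serves $e_j$, and it is then open for $e_j$. An AND gate therefore copies its only child in the subdivided tree, which is either open for $e_j$ or is an endpoint of $e_j$. An OR gate takes the OR of its children that serve $e_j$, since any other child gate rests at $0$. The claim follows by induction from the leaves.

Consequently, the root is inactive exactly at the times $t_j$ and $t_j+1$ for which $S$ misses $e_j$.

Now release $z_1$. If $S$ is a vertex cover, nothing changes, and the root and the fuse stay active. Otherwise, let $e_j$ be the first edge that $S$ misses. The node $z_1$ is active through time $t_j$, so the analysis above holds through time $t_j+1$. The root is then inactive at two consecutive times, and the fuse becomes inactive. Eventually the root's only active neighbor is its clock, so the root ends inactive too.

In both cases, all other gates end at rest, and the clocks do not depend on $S$. The system reaches a fixed point with

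$$N\rho=c_0+|S|+(L+1)\,\mathbf 1[S\text{ is a vertex cover of }H]. \tag{8}$$

The constant $c_0$ is found by simulating one run. By the choice of $L$, we have $\rho>1/2$ exactly if $S$ is a vertex cover.

**Conclusion.** The number of vertex covers equals $2^n\,\mathbb P(\rho>1/2)$. By (8), it can also be recovered from $\mathbb E\rho$. This proves (a).

For $0\le k\le n$, the value $N\rho=c_0+k+L+1$ has positive probability exactly if $H$ has a vertex cover of size $k$. By (7), deciding this in time $2^{o(N^\alpha)}$ would give the minimum cover size in time $2^{o(n)}$. This proves (b).

For (c), let each vertex leaf have threshold $0$ with probability $\varepsilon=2^{-n-4}$ instead of $1/2$. If the minimum cover size is $k$, then

$$\varepsilon^k/2\le\mathbb P(\rho>1/2)\le2^n\varepsilon^k.$$

An estimate within a factor of two lies in $[\varepsilon^k/4,\,2^{n+1}\varepsilon^k]$. These intervals are disjoint for different $k$, so the estimate determines $k$. ∎
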